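# Distributed Jacobi-Proximal Methods with One Stored Vector per Agent, and the Storage–Speed Trade-off on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much storage a network needs for consensus convex optimization when all agents take their proximal steps simultaneously and all coefficients are constant. Let the network have $n$ agents and a rooted spanning tree with $\Delta$ levels. For each integer $1\le \ell\le\Delta$ we give an algorithm that stores at most $n+(n-1)/\ell$ vectors, and exactly one vector per agent when $\ell=\Delta$. The following results are proved. (1) The algorithm converges for all closed convex objectives that admit a primal-dual solution, and with a tuned parameter its ergodic error is $O(\Delta\ell/k)$. (2) For smooth strongly convex objectives with condition number $\kappa$, the tuned algorithm needs $O(\sqrt\kappa\,\Delta\ell+\Delta^2)$ iterations per digit of accuracy. On a line with $n-1+r$ stored vectors it needs $O(\sqrt\kappa\,n^2/r)$. (3) The last bound is optimal up to a factor $\ln(n/r)$, when $\kappa\ge32$ and $n/r$ exceeds an absolute constant, among one-hop linear schemes with constant scalar coefficients that converge for all convex problems with a primal-dual solution.

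**Keywords:** consensus convex optimization; Jacobi-proximal method; minimal storage; lower bound; multi-agent system

## 1. Introduction

A network of $n\ge2$ agents is to solve

$$\min_{y\in\mathbb R^m}\ \sum_{i=1}^n f_i(y), \tag{1.1}$$

where agent $i$ can evaluate the proximal map of the convex function $f_i$ and can communicate only with its neighbors.

Distributed ADMM algorithms for (1.1) differ in waiting time, storage and speed. In the Gauss–Seidel algorithm of Wei and Ozdaglar [1], the agents update one after another. Xiao, Deng and Xu [2] proposed a Jacobi-proximal ADMM in which they update simultaneously, and which keeps half as many multipliers as the parallel algorithm of [3]. Their algorithm stores one vector per agent and one per edge. Decentralized ADMM [4] and P-EXTRA [5] store two per agent. All of these keep a primal vector at every agent besides the multipliers, hence at least $2n-1$ vectors. It is natural to ask how far this number can be lowered without giving up simultaneous updates, and what that costs in speed.

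The answer to the first question is known when waiting is allowed. Ryu [6] and Malitsky and Tam [7] proved that a resolvent splitting with one evaluation per operator needs $n-1$ vectors. This number is attained on graphs and trees [8,9], by algorithms in which some agents wait for the proximal steps of others. With a central agent, the product-space method of [7, Example 2.7] needs $n$ vectors. For gradient methods with identical agents, one vector per agent is impossible [10].

Less is known about the second question. Without a storage limit, $\sqrt\kappa$ times the diameter is the optimal order of communication rounds per digit of accuracy [11,12]. For averaging on a line, a broad class of memoryless methods needs order $n^2$ rounds [13], and a second register at every agent gives acceleration [14]. We know of no result for the range between one and two vectors per agent.

This paper treats that range. Its contributions are as follows.

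(1) On every connected network, simultaneous updates are possible with one stored vector per agent, and no smaller total is possible. The algorithm needs a root and scalar weights computed in advance from a spanning tree. It needs neither smoothness nor strong convexity (Theorem 1 and Lemma 4).

(2) With at most $(1+1/\ell)n$ vectors, the leading term of the iteration bound for smooth strongly convex problems is $\ell$ times the unrestricted order (Theorem 2).

(3) On a line, this loss is necessary up to a logarithm. The lower bound covers all one-hop linear schemes with constant scalar coefficients that converge for all convex problems with a primal-dual solution, for $\kappa\ge32$ and $n/r$ large enough (Theorem 3). No symmetry, nonexpansiveness or bound on the coefficients is assumed.

In the algorithm, every agent has a quadratic proximal term, but only a few agents remember a proximal center. The resulting imbalance is cancelled exactly by a Lyapunov function whose weights are hitting times of a random walk.

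Several ingredients are borrowed. Tree weights proportional to subtree sizes appear in [15]. A slowly moving proximal center, analyzed through a dual function, is used in [16]. The cross term in Lemma 3 follows the hypocoercivity method [17]. The lower bound uses transfer functions as in [10], two distant groups of agents as in [11,12], conformal maps as in the gain-margin approach of [18], and the decay estimate of [19].

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 proves the lower bound. Section 5 applies the results to line and dense networks, and Section 6 concludes.

## 2. Problem Formulation and the Anchored Jacobi-Proximal Algorithm

Let $G$ be a connected undirected graph. Fix a spanning tree rooted at agent $1$, with depths $0,\dots,\Delta-1$. For a breadth-first tree, $\Delta-1$ is at most the diameter of $G$. Let $\pi(i)$ be the parent of $i$, and let $n_i$ be the number of agents in the subtree of $i$, including $i$.

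Matrices act blockwise on $x=(x_1,\dots,x_n)\in(\mathbb R^m)^n$. The incidence matrix $A$ of the tree is given by $(Ax)_i=x_i-x_{\pi(i)}$ for $i\ge2$. Problem (1.1) is then equivalent to

$$\min_x\ f(x):=\sum_{i=1}^n f_i(x_i)\quad\text{subject to } Ax=0. \tag{2.1}$$

**Assumption 1.** *Each $f_i$ is proper, closed and convex. There are $x^*\in\mathbb R^m$ and $u_i^*\in\partial f_i(x^*)$ with $\sum_iu_i^*=0$.*

Choose $\rho>0$ and an integer $1\le\ell\le\Delta$. Group the non-root agents by their depth modulo $\ell$. The set $R$ of *anchors* consists of the root and a smallest group. Thus

$$|R|\le1+\lfloor (n-1)/\ell\rfloor,\qquad R=\{1\}\ \text{ if }\ell=\Delta. \tag{2.2}$$

Put

$$w_i=\rho n_i,\qquad p_i=8\rho(n_i+\ell),\qquad H=16\ell^2,\qquad \varepsilon=\frac1{8H},$$

and let $\mathcal L=A^T\mathrm{diag}(w_2,\dots,w_n)A$. Define $h,q\in\mathbb R^n$ by

$$h_i=0\ \ (i\in R),\qquad(\mathcal Lh)_i=p_i\ \ (i\notin R),\qquad q=p-\mathcal Lh. \tag{2.3}$$

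Here $h_i$ is the expected hitting time of $R$ for the random walk with generator $-\mathrm{diag}(p)^{-1}\mathcal L$. The vector $q$ vanishes outside $R$, and $\sum_iq_i=\sum_ip_i$.

**Algorithm 1: Anchored Jacobi-proximal algorithm**

*Initialization:* Agent $i\ge2$ stores $\lambda_i^0\in\mathbb R^m$. Anchor $a\in R$ stores $c_a^0\in\mathbb R^m$.

*Iteration $k$:* With $v_i^k=(A^T\lambda^k)_i+q_ic_i^k$, where the last term is absent for $i\notin R$, all agents compute simultaneously

$$x_i^k:=\arg\min_{x}\ f_i(x)+\frac{p_i}2|x|^2-\langle v_i^k,x\rangle .$$

They then update

$$\lambda_i^{k+1}:=\lambda_i^k-w_i(x_i^k-x_{\pi(i)}^k)\quad(i\ge2),\qquad c_a^{k+1}:=c_a^k+\varepsilon(x_a^k-c_a^k)\quad(a\in R).$$

**Remark 1.** As in [6,7], storage means the vectors carried from one iteration to the next. Algorithm 1 stores $n-1+|R|$ of them, and exactly one per agent when $\ell=\Delta$. As in [2], multipliers are sent before the proximal step and primal vectors after it. A single exchange is enough if the agents store $v_i$ in place of $\lambda_i$. That version uses one more vector in total and must start with $\sum_iv_i^0=\sum_aq_ac_a^0$.

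## 3. Convergence Analysis

We write $a\lesssim b$ or $a=O(b)$ for inequalities with absolute constants. Products such as $hx$ are taken agent by agent. For weights $\nu$, let $\langle x,y\rangle_\nu=\sum_i\nu_i\langle x_i,y_i\rangle$, with seminorm $\|\cdot\|_\nu$. Put $\hat h_i=(h_i+h_{\pi(i)})/2$ and

$$\mathcal E(x,y)=\sum_{i\ge2}w_i\langle(Ax)_i,(Ay)_i\rangle,\qquad \mathcal E_h(x,y)=\sum_{i\ge2}\hat h_iw_i\langle(Ax)_i,(Ay)_i\rangle,\qquad\mathcal E(x)=\mathcal E(x,x).$$

**Lemma 1.** *The weights satisfy*

$$\mathcal L_{ii}\le p_i/4,\qquad \sum_ip_i\le16\rho n\Delta,\qquad 0\le h_i\le H-1,\qquad p_a\le q_a\le Hp_a\ \ (a\in R).$$

*For all $x$ and $y$,*

$$\langle x,y\rangle_p-\langle x,y\rangle_q=\mathcal E(hx,y)+\mathcal E(x,hy)-2\mathcal E_h(x,y), \tag{3.1}$$

$$\mathcal E(hx)\le H\|x\|_p^2+H^2\mathcal E(x),\qquad\|x\|_q^2\le2\|x\|_p^2+4H\mathcal E(x). \tag{3.2}$$

*If $\sum_iy_i=0$, then*

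$$\|y\|^2\le(\Delta/\rho)\,\mathcal E(y),\qquad\|y\|_p^2\le64\Delta^2\mathcal E(y). \tag{3.3}$$

**Proof.** We have $\mathcal L_{ii}\le2\rho n_i\le p_i/4$. In the subtree of $i$, each agent is counted in at most $\Delta$ of the numbers $n_j$. Hence the sum of $p_j$ over that subtree is at most $8\rho n_i(\Delta+\ell)\le16\Delta w_i$.

The maximum principle gives $h\ge0$. For $i\notin R$, let $S$ consist of $i$ and the descendants that can be reached from $i$ without meeting an anchor. This set spans fewer than $\ell$ levels, so $\sum_{j\in S}p_j\le16\ell w_i$. Summing (2.3) over $S$ gives

$$w_i(h_i-h_{\pi(i)})\le\sum_{j\in S}p_j\le16\ell w_i,$$

because the edges from $S$ down to anchors contribute nonnegative terms. An anchor lies at most $\ell-1$ steps above $i$. Therefore $h_i\le16\ell(\ell-1)\le H-1$. For $a\in R$ it follows that $0\le q_a-p_a\le(H-1)\mathcal L_{aa}$, which gives the bounds on $q_a$.

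The left side of (3.1) equals $\sum_i(\mathcal Lh)_i\langle x_i,y_i\rangle$. An edge $\{i,j\}$ contributes its weight times $(h_i-h_j)(\langle x_i,y_i\rangle-\langle x_j,y_j\rangle)$. Expanding the right side gives the same contribution.

Since $hq=0$, the same summation by parts gives

$$\sum_ih_ip_i|x_i|^2=\sum_{i\ge2}w_i\Big(|(A(hx))_i|^2-h_ih_{\pi(i)}|(Ax)_i|^2\Big).$$

This proves the first inequality in (3.2). The second follows from (3.1) and $2|\mathcal E(hx,x)|\le\mathcal E(hx)/H+H\mathcal E(x)$.

Finally, $|y_i-y_1|^2$ is at most $\Delta$ times the sum of $|(Ay)_j|^2$ along the path from $i$ to the root. Summing over $i$, with weights $1$ and $p_i$, gives

$$\|y-y_1\mathbf 1\|^2\le(\Delta/\rho)\mathcal E(y),\qquad\|y-y_1\mathbf 1\|_p^2\le16\Delta^2\mathcal E(y).$$

If $y$ has zero sum, then $\|y-y_1\mathbf 1\|^2=\|y\|^2+n|y_1|^2$. Together with $\sum_ip_i\le16\rho n\Delta$, this yields (3.3). □

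Each pair $(x^*,u^*)$ in Assumption 1 determines a fixed point of Algorithm 1, namely

$$c_a^*=x^*,\qquad A^T\lambda^*=u^*+(p-q)x^*.$$

The second equation has a unique solution because its right side sums to zero. Conversely, at any fixed point $Ax=0$ and $c_a=x_a$, and the subgradients $v_i-p_ix_i$ sum to zero. So every fixed point arises in this way.

Subtract such a fixed point from the iterates, and replace $f_i$ by $f_i(x^*+\cdot)-f_i(x^*)-\langle u_i^*,\cdot\rangle$. The iteration keeps its form. We may therefore assume that $x^*=0$, $u^*=0$ and $f_i\ge f_i(0)=0$.

We omit the index $k$ and mark the next iterate by $+$. Let $y$ be the unique vector with zero sum and $\lambda_i=w_i(Ay)_i$. Put

$$u_i=v_i-p_ix_i\in\partial f_i(x_i),\qquad s_a=x_a-c_a,\qquad\bar x=\frac1n\sum_ix_i,\qquad\tilde x=x-\bar x\mathbf 1.$$

Then

$$\mathcal Ly=u+(p-q)x+qs,\qquad y^+=y-\tilde x,\qquad c^+=c+\varepsilon s. \tag{3.4}$$

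Let $\varphi_i$ be the convex conjugate of $f_i+\frac{p_i}2|\cdot|^2$. Its gradient is $1/p_i$-Lipschitz, $\nabla\varphi_i(v_i)=x_i$, and $0\le\varphi_i(v_i)\le|v_i|^2/(2p_i)$. Define

$$V=\frac12\mathcal E(y)+2H\|c\|_q^2+\sum_i\omega_i\varphi_i(v_i),\qquad\omega_i=4H-2h_i\in[2H+2,\,4H]. \tag{3.5}$$

**Lemma 2.** *Under Assumption 1,*

$$V^+\le V-\langle u,x\rangle-H\mathcal E(x)-\frac14\|s\|_q^2. \tag{3.6}$$

**Proof.** By (3.4), the first term of $V$ changes by

$$-\langle u,x\rangle-\big(\|x\|_p^2-\|x\|_q^2\big)-\langle s,x\rangle_q+\frac12\mathcal E(x). \tag{3.7}$$

The second term changes by

$$\frac12\langle c,s\rangle_q+\frac1{32H}\|s\|_q^2. \tag{3.8}$$

Let $d=v^+-v=-\mathcal Lx+\varepsilon qs$. The third term changes by at most

$$\sum_i\omega_i\langle x_i,d_i\rangle+\sum_i\frac{\omega_i|d_i|^2}{2p_i}.$$

Put $F=4H\mathcal E(x)-2\mathcal E_h(x,x)$. This is $\mathcal E(x)$ with each edge multiplied by the mean of $\omega$ at its endpoints, so $F\ge(2H+2)\mathcal E(x)$. Using $hq=0$ and then (3.1), we get

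$$\sum_i\omega_i\langle x_i,d_i\rangle=-4H\mathcal E(x)+2\mathcal E(hx,x)+\frac12\langle x,s\rangle_q=-F+\big(\|x\|_p^2-\|x\|_q^2\big)+\frac12\langle x,s\rangle_q. \tag{3.9}$$

The indefinite term in parentheses cancels the one in (3.7).

By the Cauchy–Schwarz inequality, $|(\mathcal Lx)_i|^2$ is at most $\mathcal L_{ii}$ times the part of $\mathcal E(x)$ carried by the edges at $i$. Lemma 1 therefore gives

$$\sum_i\frac{\omega_i|d_i|^2}{2p_i}\le\sum_i\frac{\omega_i|(\mathcal Lx)_i|^2}{p_i}+4H\varepsilon^2\sum_a\frac{q_a^2}{p_a}|s_a|^2\le\frac F2+\frac1{16}\|s\|_q^2. \tag{3.10}$$

Add (3.7)–(3.10). The inner products involving $s$ sum to $-\frac12\|s\|_q^2$, and (3.6) follows. □

For large $\ell$, inequality (3.6) controls $\mathcal E(y)$ only weakly. To obtain the right linear rate we introduce

$$X=\varepsilon^{-1}\langle c,y\rangle_q-\mathcal E(y,hy),$$

$$\Theta=\frac\Delta\rho\|u\|^2+\rho\ell^2\Delta\|x\|^2+\ell^2\|x\|_p^2+\ell^4\mathcal E(x)+\ell^2\|s\|_q^2.$$

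**Lemma 3.** *Under Assumption 1, $|X|\lesssim\ell\Delta V$ and $X^+-X\ge V-O(\Theta)$.*

**Proof.** By (3.2) and (3.3), $\|y\|_q^2\lesssim\Delta^2\mathcal E(y)$ and $\mathcal E(hy)\lesssim\ell^2\Delta^2\mathcal E(y)$. These give the first claim.

From (3.4),

$$X^+-X=\langle s,y\rangle_q-\varepsilon^{-1}\langle c^+,\tilde x\rangle_q+\mathcal E(x,hy)+\mathcal E(y,h\tilde x)-\mathcal E(\tilde x,h\tilde x).$$

Pairing the first equation of (3.4) with $y$ and using (3.1) gives

$$\mathcal E(y)=\langle u,y\rangle+\mathcal E(hx,y)+\mathcal E(x,hy)-2\mathcal E_h(x,y)+\langle s,y\rangle_q.$$

Hence

$$X^+-X=\mathcal E(y)-\langle u,y\rangle-\mathcal E(h\bar x,y)+2\mathcal E_h(x,y)-\varepsilon^{-1}\langle c^+,\tilde x\rangle_q-\mathcal E(\tilde x,h\tilde x). \tag{3.11}$$

We have

$$\mathcal E(h)=\sum_ip_ih_i\lesssim\rho n\Delta\ell^2,\qquad n|\bar x|^2\le\|x\|^2.$$

With (3.3), this shows that the second, third and fourth terms of (3.11) are $O(\sqrt{\Theta\,\mathcal E(y)})$.

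Next, $\|\tilde x\|_p^2\lesssim\|x\|_p^2+\rho\Delta\|x\|^2$. By (3.2), the quantities $\ell^2\|x\|_q^2$, $\ell^2\|\tilde x\|_q^2$ and $\mathcal E(h\tilde x)$ are then $O(\Theta)$. Since $c_a^+=x_a-(1-\varepsilon)s_a$, the last two terms of (3.11) are $O(\Theta)$. Young's inequality now gives $X^+-X\ge\frac12\mathcal E(y)-O(\Theta)$.

Finally, $c_a=x_a-s_a$, $v=u+px$ and $p_i\ge8\rho\ell$. So the last two terms of $V$ are $O(\Theta)$, which proves the second claim. □

We now return to the original coordinates.

**Theorem 1.** *Let Assumption 1 hold. For every $\rho>0$ and every initial point, $(\lambda^k,c^k)$ converges, and all $x_i^k$ converge to a common solution of (1.1).*

*Suppose in addition that $|x^*|\le D$ and $\|u^*\|^2\le nM^2$, with $D,M>0$. Start from zero and take $\rho=M/(\ell D)$. Then the average $\hat x^k=\frac1k\sum_{t<k}x^t$ satisfies*

$$\frac{|f(\hat x^k)-f(x^*\mathbf 1)|}n\lesssim\frac{\Delta\ell MD}k,\qquad\Big(\frac1n\sum_i\Big|\hat x_i^k-\frac1n\sum_j\hat x_j^k\Big|^2\Big)^{1/2}\lesssim\frac{\Delta\ell D}k. \tag{3.12}$$

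**Proof.** In the shifted coordinates, $\langle u,x\rangle\ge f(x)\ge0$. By Lemma 2, $V^k$ is nonincreasing, the stored vectors are bounded, $Ax^k\to0$ and $s^k\to0$. The iteration is continuous, so every cluster point is a fixed point. Define $V$ relative to one such cluster point. Then $V^k\to0$ along a subsequence, hence along the whole sequence. This proves convergence.

At the zero start, the shifted variables are $c_a=-x^*$, $v=-u^*-px^*$ and $\mathcal Ly=-u^*-(\mathcal Lh)x^*$. By (3.3),

$$\mathcal E(y)^{1/2}\le\sqrt{\Delta/\rho}\,\|u^*\|+\mathcal E(h)^{1/2}|x^*|.$$

Bounding the other two terms of (3.5) by Lemma 1, we obtain

$$V^0\lesssim\frac\Delta\rho\|u^*\|^2+\rho n\Delta\ell^2|x^*|^2\lesssim n\Delta\ell MD.$$

By (3.4), the deviation of $\hat x^k$ from its mean over the agents is $(y^0-y^k)/k$. By (3.3), its norm is at most $2\sqrt{2\Delta V^0/\rho}/k$. This is the second estimate in (3.12).

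Summing (3.6) and using convexity gives

$$0\le f(\hat x^k)-f(x^*\mathbf 1)-\langle u^*,\hat x^k\rangle\le V^0/k.$$

Since $\sum_iu_i^*=0$, the inner product depends only on the deviation just bounded. The first estimate follows. □

**Theorem 2.** *Let each $f_i$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Take $\rho=\sqrt{\mu L}/\ell$ and put*

$$\Lambda=\sqrt\kappa\,\Delta\ell+\min\{\Delta^2,\ \sqrt\kappa\,n\ell\}.$$

*There is an absolute constant $c_0>0$ such that, from every initial point,*

$$\mu\|x^k-x^*\mathbf 1\|^2\lesssim(1-c_0/\Lambda)^kV^0. \tag{3.13}$$

**Proof.** Work in the shifted coordinates and put

$$\Omega=\mu\|x\|^2+\|u\|^2/L+\ell^2\mathcal E(x)+\|s\|_q^2.$$

Strong convexity and cocoercivity give $2\langle u,x\rangle\ge\mu\|x\|^2+\|u\|^2/L$. Hence $V^+\le V-\Omega/4$ by Lemma 2.

With the chosen $\rho$, every term of $\Theta$ except $\ell^2\|x\|_p^2$ is at most $\sqrt\kappa\Delta\ell\,\Omega$. That term can be bounded in two ways. By (3.3),

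$$\|x\|_p^2\lesssim\rho\Delta\|x\|^2+\Delta^2\mathcal E(x).$$

Since $p_i\le16\rho n$, we also have $\|x\|_p^2\lesssim\rho n\|x\|^2$. Thus $\Theta\lesssim\Lambda\Omega$.

Let $\alpha$ be a sufficiently small absolute multiple of $1/\Lambda$, and put $\tilde V=V-\alpha X$. Lemma 3 gives $V/2\le\tilde V\le3V/2$ and

$$\tilde V^+\le\tilde V-\alpha V\le(1-2\alpha/3)\tilde V.$$

Since $\mu\|x\|^2\le\Omega\le4V$, (3.13) follows. □

**Remark 2.** With one vector per agent, $\Lambda=O(\sqrt\kappa\Delta^2)$ on every network. The averages in (3.12) are outputs and take no part in the iteration. An agent that wants to report its average needs an accumulator for it.

## 4. A Lower Bound on the Line Network

A *Jacobi scheme with $N$ registers* stores $z\in(\mathbb R^m)^N$, where each register is owned by one agent. It iterates

$$x_i^k=\arg\min_x\ f_i(x)+\frac{p_i}2|x|^2-\langle(Bz^k)_i,x\rangle,\qquad z^{k+1}=Tz^k+Ux^k. \tag{4.1}$$

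In this section the numbers $p_i>0$ and the real matrices $B,T,U$ are arbitrary. They may depend on $G$, $\mu$ and $L$, but not on $k$, on $m$ or otherwise on $f$. The *one-hop condition* is that an entry of $B$, $T$, $U$ or $BU$ can be nonzero only if the two agents concerned are equal or adjacent. A register is represented here by its owner.

The class contains Algorithm 1, and the algorithm of [2] with scalar proximal matrices. It also contains every constant-coefficient linear method with one simultaneous proximal step and one round of messages, however many vectors the messages hold.

Let $Z$ be the smallest $T$-invariant subspace containing the range of $U$. We consider only initial states in $Z\otimes\mathbb R^m$, which allows for zero-sum initializations.

- The scheme is *exact* if, for every $m$, every problem satisfying Assumption 1 and every such initial state, $z^k$ converges and all $x_i^k$ converge to a common solution.
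- It has *exponent* $\delta>0$ for $(\mu,L)$ if $e^{\delta k}\|x^k-x^*\mathbf 1\|$ is bounded for every such initial state and all quadratic $f_i$ with $\mu I\preceq\nabla^2f_i\preceq LI$.

Let $P=\mathrm{diag}(p)$ and

$$Y(\zeta)=P-B(\zeta-T|_Z)^{-1}U.$$

We shall use the following observation. Suppose that $\zeta$ is not an eigenvalue of $T|_Z$, that $f_i(x)=\frac12x^TQ_ix$, and that $\xi$ is a nonzero null vector of $Y(\zeta)\otimes I+\mathrm{diag}(Q_i)$. Then the real and imaginary parts of

$$x^k=\zeta^k\xi,\qquad z^k=\zeta^k(\zeta-T|_Z)^{-1}U\xi \tag{4.2}$$

are trajectories of (4.1). The same holds for a null vector of a principal submatrix, extended by zero, if the deleted agents are given the indicator function of $\{0\}$.

**Lemma 4.** *For an exact scheme on any network, the following hold.*

*(a) $Y$ is analytic in $|\zeta|>1$. There, all principal minors of $Y(\zeta)+\mathrm{diag}(a)$ are nonzero for every $a\in[0,\infty)^n$.*

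*(b) $Y(\zeta)=K/(\zeta-1)+Y_0+O(|\zeta-1|)$ near $\zeta=1$, where $\ker K=\ker K^T=\mathrm{span}\,\mathbf 1$ and $\mathbf 1^TY_0\mathbf 1=0$.*

*(c) $1\le\mathrm{rank}(T-I)\le N-n+1$. In particular, $N\ge n$.*

**Proof.** If every $f_i$ is the indicator function of $\{0\}$, then $z^k=T^kz^0$. So the powers of $T|_Z$ converge to a projection $\Pi$, and $T|_Z$ has no eigenvalue in $|\zeta|>1$. A vanishing minor would give an unbounded trajectory (4.2). This proves (a).

On $Z$ we have $(\zeta-T)^{-1}=\Pi/(\zeta-1)+S+O(|\zeta-1|)$, where $S(I-T)=I-\Pi$. Hence $K=-B\Pi U$ and $Y_0=P-BSU$.

Take $m=1$, $f_i(x)=x^2/2-b_ix$ and $z^0=0$. The limit satisfies $x=\bar b\mathbf 1$, $(I-T)z=Ux$ and $Bz-Px=b-\bar b\mathbf 1$, where $\bar b$ is the mean of $b$. Taking $\bar b\ne0$ gives $\Pi U\mathbf 1=0$, so $K\mathbf 1=0$.

Moreover, $\Pi z^{k+1}=\Pi z^k+\Pi Ux^k$, so $B\Pi z\in\mathrm{range}\,K$. As $z=\Pi z+SUx$, we get

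$$b-\bar b\mathbf 1+\bar b\,Y_0\mathbf 1\in\mathrm{range}\,K\quad\text{for every }b\in\mathbb R^n.$$

Taking $\bar b=0$ gives $\mathrm{range}\,K=\mathbf 1^\perp$. Taking $b=\mathbf 1$ then gives $\mathbf 1^TY_0\mathbf 1=0$. This proves (b).

Finally, $\dim\ker(T-I)\ge\mathrm{rank}\,\Pi\ge n-1$. If $T=I$, then $Y_0=P$, which contradicts (b). □

**Remark 3.** The bound $N\ge n-1$ is that of [6,7], and simultaneity adds one register. Note also that Algorithm 1 has $\mathrm{Re}\,Y_{11}(e^{it})\to p_1-q_1-\mathcal L_{11}/2<0$ as $t\to0$. Choose $|\zeta|>1$ with $\mathrm{Re}\,Y_{11}(\zeta)<0$. Replace $\partial f_1$ by multiplication by $-Y_{11}(\zeta)$ on $\mathbb C=\mathbb R^2$, which is monotone, and hold the other agents at zero. Then (4.2) diverges. So Theorem 1 cannot be proved from monotonicity alone.

From now on, $G$ is the line $1,\dots,n$, the scheme is exact, and $N\le n-1+r$ for an integer $r\ge1$.

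**Lemma 5.** *All but at most $18r$ agents can be designated as free, so that the following holds. If the closed interval between $i$ and $j$ contains a free agent, then*

$$Y_{ij}(\zeta)=P_{ij}+\frac{K_{ij}}{\zeta-1},\qquad\text{with } K_{ij}=0\ \text{ if }|i-j|\ge2. \tag{4.3}$$

*If $i$ and $i+1$ are free, then $K_{i,i+1}=K_{i+1,i}$.*

**Proof.** Let $E=T-I$, which has rank at most $r$. Nonzero rows of $E$ with distinct owners in the same residue class modulo $3$ have disjoint supports, so they are independent. Hence at most $3r$ agents own a nonzero row, and likewise at most $3r$ own a nonzero column. Call an agent free if it is neither equal nor adjacent to one of these agents.

For large $|\zeta|$,

$$Y(\zeta)=P-\sum_{k\ge0}\frac{BE^kU}{(\zeta-1)^{k+1}}.$$

If $k\ge1$ and $(BE^kU)_{ij}\ne0$, there is a walk from $i$ to $j$ whose intermediate agents own nonzero rows or columns of $E$. Then no agent from $i$ to $j$ is free. This proves (4.3), since $BU$ is tridiagonal.

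For the last claim, subtract the first $i$ column sums of $K$ from its first $i$ row sums. The result is $K_{i,i+1}-K_{i+1,i}$ by (4.3), and it is zero by Lemma 4(b). □

In particular, a free agent $j$ *separates* the line: $Y_{ik}=Y_{ki}=0$ whenever $i<j<k$.

Fix $a\in[0,\infty)^n$ and put $W=Y+\mathrm{diag}(a)$. For $|\zeta|>1$, let $g=W^{-1}$ and

$$\psi_{ij}=\frac{g_{ij}g_{ji}}{g_{ii}g_{jj}}.$$

This quantity measures a round trip between $i$ and $j$. The next lemma shows that it decays exponentially along free agents, while the other agents can amplify it only polynomially.

**Lemma 6.** *Let $|\zeta|=\cosh\tau$ with $0<\tau\le1$, and let $i<j$.*

*(a) $|\psi_{ij}|\le(4/\tau)^{16}$.*

*(b) If $i,i+1,\dots,j$ are all free, then $|\psi_{ij}|\le(4/\tau)^{16}e^{-2\tau(j-i-2)}$.*

*(c) If $j$ is free and $k>j$, then $\psi_{ik}=\psi_{ij}\psi_{jk}$.*

**Proof.** Put $b_i=p_i+a_i$ and

$$\eta=\frac{|\zeta|-1}{|\zeta|+1}=\tanh^2(\tau/2)\ge(\tau/3)^2.$$

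Then $4\eta^{-8}\le(4/\tau)^{16}$. Let $\Gamma$ be the Schur complement of $W$ on $\{i,j\}$, which is the inverse of the corresponding block of $g$. Then

$$\psi_{ij}=\frac{\Gamma_{ij}\Gamma_{ji}}{\Gamma_{ii}\Gamma_{jj}},\qquad1-\psi_{ij}=\frac{1/g_{ii}}{\Gamma_{ii}}.$$

Both $1/g_{ii}$ and $\Gamma_{ii}$ are ratios of principal minors. They are analytic outside the unit disk and equal $b_i$ at infinity. Increasing $a_i$ by $t\ge0$ adds $t$ to each of them, so by Lemma 4(a) they omit $(-\infty,0]$.

Their square roots therefore have positive real part. The Schwarz lemma for the half-plane gives

$$\eta^2b_i\le|1/g_{ii}|,\ |\Gamma_{ii}|\le\eta^{-2}b_i. \tag{4.4}$$

The same holds for $j$. Hence $|\psi_{ij}|\le1+\eta^{-4}$, which proves (a), and also (b) when $j=i+1$.

For (b), let $k=j-i-2\ge0$. By Lemma 5, the block of $W$ on $\{i,\dots,j\}$ is

$$(\zeta-1)^{-1}\,\mathrm{diag}(b)^{1/2}\,(\zeta-J)\,\mathrm{diag}(b)^{1/2},$$

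where $J$ is real, symmetric, tridiagonal and independent of $\zeta$. Lemma 4(a) gives $\|J\|\le1$. Let $J^\circ$ be the block of $J$ on $\{i+1,\dots,j-1\}$. Since $i$ and $j$ separate the line,

$$|\Gamma_{ij}|=|\Gamma_{ji}|\le\frac{\sqrt{b_ib_j}}{|\zeta-1|}\,\Big|\big((\zeta-J^\circ)^{-1}\big)_{i+1,j-1}\Big|.$$

Let $C_k$ be the Chebyshev polynomial of degree $k$. The function $(1-C_k(t)/C_k(\zeta))/(\zeta-t)$ is a polynomial in $t$ of degree less than $k$. Evaluated at $J^\circ$, it has a zero entry in position $(i+1,j-1)$. On $[-1,1]$ it differs from $1/(\zeta-t)$ by at most $1/((|\zeta|-1)|C_k(\zeta)|)$.

The roots of $C_k$ are real and symmetric about zero, so $|C_k(\zeta)|\ge C_k(|\zeta|)\ge e^{k\tau}/2$. Since $|\zeta-1|\ge|\zeta|-1\ge\eta$, we obtain

$$|\Gamma_{ij}|\le2\eta^{-2}\sqrt{b_ib_j}\,e^{-k\tau}.$$

Together with (4.4), this proves (b).

For (c), delete row and column $j$ of $W$. The result is block diagonal. The $(i,k)$ entry of its inverse is $g_{ik}-g_{ij}g_{jk}/g_{jj}$, and this must vanish. The same holds with $i$ and $k$ exchanged. □

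**Theorem 3.** *There are absolute constants $c_1,\nu_0>0$ with the following property. Let $r\ge1$, $n/r\ge\nu_0$ and $\kappa=L/\mu\ge32$. If an exact Jacobi scheme on the line of $n$ agents has at most $n-1+r$ registers and has exponent $\delta$ for $(\mu,L)$, then*

$$\frac1\delta\ \ge\ c_1\,\frac{\sqrt\kappa\,n^2}{r\ln(n/r)}. \tag{4.5}$$

**Proof.** Let $i_0$ be the first free agent greater than $\lceil n/4\rceil$, and let $i_1$ be the last free agent not greater than $n-\lceil n/4\rceil$. The left group $\{i<i_0\}$ and the right group $\{i>i_1\}$ each contain at least $n/4$ agents. By Lemma 5, $i_1-i_0\ge n/2-39r$.

For $\alpha,\beta\in\{\mu,L\}$, let $a^{\alpha\beta}$ equal $\alpha$ on the left group, $\beta$ on the right group and $\mu$ elsewhere. Put

$$\chi_{\alpha\beta}(\zeta)=\det\big(Y(\zeta)+\mathrm{diag}(a^{\alpha\beta})\big),\qquad\Phi=\frac{\chi_{\mu\mu}\,\chi_{LL}}{\chi_{\mu L}\,\chi_{L\mu}}.$$

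The function $\Phi$ is rational, and $\Phi(\infty)=1$.

*Step 1: $\Phi$ omits $(-\infty,0]$ and has no pole in $|\zeta|>e^{-\delta}$.*

Take $m=2$, and let $O$ be the rotation through an angle $\theta$. Give the left group the Hessian $\mathrm{diag}(L,\mu)$, the right group the Hessian $O\,\mathrm{diag}(L,\mu)\,O^T$, and the other agents the Hessian $\mu I$.

In $Y$, the sets $\{1,\dots,i_0\}$ and $\{i_0+1,\dots,n\}$ are coupled only through the pair $(i_0,i_0+1)$. By a Schur complement, the determinant of $Y\otimes I+\mathrm{diag}(Q_i)$ is a factor independent of $\theta$ times $\det(I_2-D_1OD_2O^T)$. Here $D_1$ and $D_2$ are diagonal and independent of $\theta$.

This expression is affine in $\cos^2\theta$. At $\theta=0$ and $\theta=\pi/2$ the two coordinates decouple. So the determinant equals

$$\cos^2\theta\ \chi_{\mu\mu}\chi_{LL}+\sin^2\theta\ \chi_{\mu L}\chi_{L\mu}.$$

By (4.2), it cannot vanish for any $\theta$ when $|\zeta|>e^{-\delta}$, except possibly at eigenvalues of $T|_Z$. This proves the claim away from finitely many points. The open mapping theorem extends it to those points.

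*Step 2: $0<\Phi(1)\le8/\kappa$.*

By Lemma 4(b), the adjugate of $K$ is $\gamma\mathbf 1\mathbf 1^T$ with $\gamma\ne0$. Therefore

$$\chi_{\alpha\beta}(\zeta)=(\zeta-1)^{1-n}\big(\gamma\,\sigma_{\alpha\beta}+o(1)\big)\quad\text{as }\zeta\to1,\qquad\text{where }\sigma_{\alpha\beta}=\sum_ia_i^{\alpha\beta}.$$

We have $\sigma_{\mu\mu}=n\mu$ and $\sigma_{LL}\le\sigma_{\mu L}+\sigma_{L\mu}$. Both $\sigma_{\mu L}$ and $\sigma_{L\mu}$ are at least $nL/4$. The claim follows.

*Step 3: $\Phi$ is close to $1$ on a circle near the unit circle.*

Put $\nu=n/r$ and $\tau=2400(\ln\nu)/\nu$. Choose $\nu_0\ge452$ so large that $\tau\le1$ and $4/\tau\le\nu$ whenever $\nu\ge\nu_0$.

Cut $[i_0,i_1]$ at the endpoints of its maximal runs of free agents. This gives at most $19r$ runs and at most $18r$ gaps. The gaps contain at most $36r$ edges in total. So the sum of $j-i-2$ over the runs $[i,j]$ is at least $n/2-113r\ge n/4$.

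For each of the four vectors $a^{\alpha\beta}$ and for $|\zeta|=\cosh\tau$, Lemma 6 gives

$$|\psi_{i_0i_1}|\le(4/\tau)^{592r}e^{-\tau n/2}\le e^{-\tau n/4}.$$

Let a subscript on $W$ denote deleted rows and columns. Jacobi's identity for complementary minors gives

$$1-\psi_{i_0i_1}=\frac{\det W\ \det W_{\{i_0,i_1\}}}{\det W_{\{i_0\}}\ \det W_{\{i_1\}}}.$$

The agents $i_0$ and $i_1$ separate the line. Hence each of the three proper minors is the product of a factor independent of $\beta$ and a factor independent of $\alpha$. These factors cancel in $\Phi$. Writing $\psi^{\alpha\beta}$ for $\psi_{i_0i_1}$ with $a=a^{\alpha\beta}$, we get

$$\Phi=\frac{(1-\psi^{\mu\mu})(1-\psi^{LL})}{(1-\psi^{\mu L})(1-\psi^{L\mu})}.$$

Since $\tau n\ge2400$, it follows that $|1-\Phi|\le5e^{-\tau n/4}\le e^{-\tau n/8}$ on $|\zeta|=\cosh\tau$.

*Step 4: Comparison of the three circles.*

Let $\Psi=(1-\sqrt\Phi)/(1+\sqrt\Phi)$, with the principal square root. By Step 1, $\Psi$ is analytic and $|\Psi|<1$ in $|\zeta|>e^{-\delta}$. By Step 2 and $\kappa\ge32$, we have $\Psi(1)\ge e^{-8/\sqrt\kappa}$. By Step 3, $|\Psi|\le|1-\Phi|\le e^{-\tau n/8}$ on $|\zeta|=\cosh\tau$.

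Apply Hadamard's three-circle theorem with radii $e^{-\delta}$ (as a limit), $1$ and $\cosh\tau$. Using $\ln\cosh\tau\le\tau^2/2$, we obtain

$$\frac{\delta}{\delta+\tau^2/2}\cdot\frac{\tau n}8\le\frac8{\sqrt\kappa}.$$

Because $64/(\tau n\sqrt\kappa)\le1/2$, this implies $\delta\le64\tau/(n\sqrt\kappa)$. Substituting the value of $\tau$ gives (4.5). □

## 5. Application to Line and Dense Networks

Let $I(n,r,\kappa)$ be the infimum of $1/\delta$ over all exact Jacobi schemes on the line with at most $n-1+r$ registers. Up to an absolute factor, it is the best worst-case number of iterations per digit of accuracy.

**Corollary 1.** *For $r\ge1$, $n/r\ge\nu_0$ and $\kappa\ge32$,*

$$\frac{\sqrt\kappa\,n^2}{r\ln(n/r)}\ \lesssim\ I(n,r,\kappa)\ \lesssim\ \frac{\sqrt\kappa\,n^2}r.$$

*The upper bound holds for all $1\le r\le n$ and $\kappa\ge1$, and for all smooth strongly convex objectives with condition number $\kappa$.*

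**Proof.** The lower bound is Theorem 3. For the upper bound, root the line at one end, so that $\Delta=n$, and take $\ell=\lceil n/r\rceil$. Then $|R|\le r$ by (2.2). Algorithm 1 is exact by Theorem 1, and $\Lambda\le2\sqrt\kappa\,n\ell$ in Theorem 2. □

For $\kappa\ge32$, an exact Jacobi scheme on the line can therefore reach the unrestricted order $\sqrt\kappa\,n$ only if it stores $n+\Omega(n)$ vectors. Conversely, for any fixed $\epsilon>0$, that order is reached with at most $(1+\epsilon)n$ vectors.

Dense networks behave differently. A random network with a fixed positive connectivity ratio, of the type used in [2], has diameter at most $2$ with probability tending to one as $n$ grows. A breadth-first tree then has $\Delta\le3$. For the regularized logistic regression problem of [2], or any other smooth strongly convex problem, Theorem 2 gives $O(\sqrt\kappa)$ iterations per digit with one vector per agent. The implied constant does not depend on $n$.

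## 6. Conclusions

With a root and precomputed tree weights, one stored vector per agent suffices for simultaneous proximal updates on every connected network. On a line, and within the class and parameter range of Theorem 3, the best iteration count is inversely proportional to the number of additional vectors, up to a logarithm. We have not removed that logarithm, and the constants in Algorithm 1 have not been optimized. The lower bound concerns the linear rate. It does not cover time-varying coefficients, or schemes that converge only for smooth strongly convex problems.
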